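\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dom}{dom}

\title{A Softmax Proof of the PDE based Bounds in Active Simple Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the min--max and max--min bounds of Mandal and Vijayan on the optimal error exponent in Active Simple Hypothesis Testing (ASHT) and on the solution of the associated Hamilton--Jacobi equation. Their proof rests on the Hopf formulae, the comparison principle for viscosity solutions, and a differential game characterization of the exponent. We replace all three by one observation: the gradient of a softmax of linear forms lies in the convex hull of those forms. The argument also gives an explicit policy and finite-budget estimates. Their bounds parametrized by convex functions and by Hamiltonian relaxations are short consequences.
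\end{abstract}

\section{Introduction}
In ASHT, a controller probes an unknown channel $T$ times, choosing each input in the light of earlier outputs, and must then identify the channel from a finite list. We are interested in the best exponential rate $e^*$ at which its worst-case error probability can decay. Vijayan \cite{V} expressed $e^*$ through the viscosity solution $V$ of a Hamilton--Jacobi equation. The main theorem of Mandal and Vijayan \cite[Theorem~1]{MV} places both $V$ and $e^*$ between a min--max and a max--min over two polytopes.

In this work, we prove that theorem in full from the definitions of $V$ and $e^*$. A softmax, translated at constant velocity, is a test function that bounds $V$. The same softmax, evaluated at the negative log-likelihoods, is a potential that bounds $e^*$. The two arguments are independent, and each gives the upper and the lower bound by the same calculation. The complete proof consists of Fact~\ref{soft}, Proposition~\ref{key} and the few lines after Theorem~\ref{main}. We then deduce the other two theorems of \cite{MV}.

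\section{Problem Formulation}
There are $m\ge2$ hypotheses, $K$ actions and a finite observation alphabet $\mathcal O$. Under hypothesis $i$, action $a$ produces an observation with law $\nu^i_a$, independently of the past. Every $\nu_a^i$ has full support.

A history of length $n$ is a sequence $h=(a_1,o_1,\dots,a_n,o_n)$, and we write $|h|=n$. A policy $\pi_T$ with budget $T$ specifies action probabilities $\pi(a\mid h)$ for $|h|<T$ and decision probabilities $d(j\mid h)$, $j\in[m]$, for $|h|=T$. Let $P_e(i,\pi_T)$ be the probability under hypothesis $i$ that the decision is not $i$.

\begin{defn}
The \textbf{minimax-optimal exponent} is
\[
e^*=\sup_{(\pi_T)_{T\ge1}}\ \min_{i\in[m]}\ \liminf_{T\to\infty}\,-\frac1T\log P_e(i,\pi_T).
\]
\end{defn}
Put $E_T=\sum_iP_e(i,\pi_T)$. A finite minimum commutes with $\liminf$, and $E_T$ is within a factor $m$ of its largest term. Hence
\[
e^*=\sup_{(\pi_T)_{T\ge1}}\ \liminf_{T\to\infty}\,-\frac1T\log E_T .
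\]

Throughout, $z_{(1)}\le\dots\le z_{(m)}$ are the ordered coordinates of $z\in\R^m$, the $\ee_i$ are the unit coordinate vectors, and $\one=\sum_i\ee_i$.

\section{Related Work}
Hayashi \cite{Hay} determined $e^*$ for $m=2$. For general $m$, Nitinawarat, Atia and Veeravalli \cite{NAV} bounded it above by pairwise Chernoff informations, and Komiyama, Tsuchiya and Honda \cite{KTH} identified it as a limit of batched bounds. Combining \cite{KTH} with a convergence theorem for discretized differential games, Vijayan \cite{V} obtained $e^*=V(0,1)$. Here $V$ is the Lipschitz viscosity solution on $\R^m\times[0,\infty)$ of
\begin{equation}\label{pde}
\partial_tV+H(\nabla V)=0,\qquad V(x,0)=x_{(2)} .
\end{equation}
The Hamiltonian is $H=\min_aH_a$, where, with $S=p\cdot\one$ and $\ell_a(o)=(-\log\nu_a^i(o))_{i\in[m]}$,
\[
H_a(p)=\begin{cases}
S\log\sum_o e^{-p\cdot\ell_a(o)/S},&S>0,\\
\max_o\{-p\cdot\ell_a(o)\},&S\le0.
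\end{cases}
\]

Mandal and Vijayan \cite{MV} write $x_{(2)}$ as a difference of two support functions. They apply a corrected form of an estimate of Abgrall \cite[Proposition~1]{MV}, which they derive from the Hopf formulae and the comparison principle, and then invoke $e^*=V(0,1)$. Estimates of this type for sums of convex and concave data were also given by Bardi and Osher \cite{BO} and Bardi and Faggian \cite{BF}. For the Hopf formulae themselves, see \cite{BE,LR,Ber}. We keep the decomposition of $x_{(2)}$ from \cite{MV}, verify it below, and use none of the other results just listed.

Our tools have precedents. Bernard \cite[Section~6]{Ber} also reads the Hopf value at one point as a bound on $H$, which he uses to check an entropy condition for semiconcave solutions. Dupuis and Wang \cite{DW} smooth piecewise affine subsolutions by exponential weighting. The softmax potential at scale $T^{-1/2}$ is standard in online learning and Blackwell approachability \cite{CL}, and approachability was brought to ASHT in \cite{V}. Kartik, Nayyar and Mitra \cite{KNM} select actions from similarly tilted likelihoods in a Chernoff--Stein version of the problem. Our contribution is the direct proof of the bounds of \cite{MV} by these means.

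\section{Preliminaries}
To say that $V$ is a \emph{viscosity solution} \cite{CEL} means the following. If $\phi$ is smooth and $V-\phi$ has a local maximum at a point with positive time, then $\partial_t\phi+H(\nabla\phi)\le0$ there. At a local minimum, the reverse inequality holds.

We also note that
\begin{equation}\label{var}
H_a(p)=\max_{\mu}\Bigl\{-\sum_ip_iD(\mu\|\nu_a^i)\Bigr\},
\end{equation}
where $\mu$ ranges over laws on $\mathcal O$ and $D$ is relative entropy. Indeed, the expression in braces is $S$ times the entropy of $\mu$, minus $\sum_o\mu(o)\,p\cdot\ell_a(o)$. It is maximized by $\mu(o)\propto e^{-p\cdot\ell_a(o)/S}$ if $S>0$, and by a point mass otherwise. Thus each $H_a$ is convex and Lipschitz. Let $L$ be a Lipschitz constant of $H$.

For a polytope $C=\conv\{p^1,\dots,p^N\}\subset\R^m$ and $\theta\ne0$, define the \emph{softmax}
\[
f_\theta(z)=\frac1\theta\log\sum_{k=1}^Ne^{\theta\,p^k\cdot z},
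\qquad\text{so that } f_\theta(0)=\frac{\log N}{\theta}.
\]

\begin{fact}\label{soft}
For all $z,b\in\R^m$:
\begin{enumerate}
\item[(i)] $f_\theta(z)\ge\max_{p\in C}p\cdot z$ if $\theta>0$, and $f_\theta(z)\le\min_{p\in C}p\cdot z$ if $\theta<0$;
\item[(ii)] $\nabla f_\theta(z)\in C$;
\item[(iii)] $|f_\theta(z+b)-f_\theta(z)-\nabla f_\theta(z)\cdot b|\le\frac{|\theta|}2\max_k(p^k\cdot b)^2$.
\end{enumerate}
\end{fact}
\begin{proof}
For (i), keep only the largest term of the sum. Under weights proportional to $e^{\theta p^k\cdot z}$, the gradient is the mean of the $p^k$ and the Hessian is $\theta$ times their covariance. This gives (ii) and, by Taylor's formula, (iii).
\end{proof}

The next proposition carries all the work. Its assertions about $V$ are the classical Hopf bounds, here obtained directly.

\begin{proposition}\label{key}
Let $C$ be a polytope in $\{p:p\cdot\one=1\}$.

(a) If $z_{(2)}\le\max_{p\in C}p\cdot z$ for all $z$, then for all $x\in\R^m$ and $t\ge0$,
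\[
V(x,t)\le\max_{p\in C}\{p\cdot x-tH(p)\},\quad e^*\le\max_{p\in C}\{-H(p)\}.
\]

(b) If $z_{(2)}\ge\min_{p\in C}p\cdot z$ for all $z$, then for all $x\in\R^m$ and $t\ge0$,
\[
V(x,t)\ge\min_{p\in C}\{p\cdot x-tH(p)\},\quad e^*\ge\min_{p\in C}\{-H(p)\}.
\]
\end{proposition}

\begin{proof}[Proof of the bounds on $V$]
The case $t=0$ is the hypothesis, so fix $x$ and $t>0$. In (a), let $R$ be the claimed bound, take $\theta,\varepsilon>0$, and set
\[
\phi(z,s)=f_\theta\Bigl(z-\frac stx\Bigr)+\frac stR
+\varepsilon\Bigl(\sqrt{1+|z|^2}+Ls+s^2\Bigr).
\]
The vector $p=\nabla f_\theta(z-sx/t)$ lies in $C$, and $|\nabla\phi-p|\le\varepsilon$. By the definition of $R$, at every point with $s>0$,
\begin{equation}\label{strict}
\partial_s\phi+H(\nabla\phi)\ge\frac{R-p\cdot x}{t}+H(p)+2\varepsilon s>0 .
\end{equation}
The functions $V$ and $f_\theta$ are Lipschitz and $V(\cdot,0)\le f_\theta$, so $V-\phi\le Ms-\varepsilon(|z|+s^2)$ for some constant $M$. Hence $V-\phi$ attains its maximum on $\R^m\times[0,\infty)$. By \eqref{strict} and the definition of a viscosity solution, it does so at $s=0$, where $V-\phi\le0$. Therefore $V(x,t)\le\phi(x,t)$. As $\varepsilon\to0$ and $\theta\to\infty$, the right side tends to $R$.

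In (b), let $R$ be the claimed minimum and use the same $\phi$ with $\theta,\varepsilon<0$. Both inequalities in \eqref{strict} are reversed, and $V(\cdot,0)\ge f_\theta$. Now $V-\phi$ attains a minimum, necessarily at $s=0$, where $V-\phi\ge0$. Let $\varepsilon\to0$ and $\theta\to-\infty$.
\end{proof}

A reader who grants $e^*=V(0,1)$ can go straight to Theorem~\ref{main}. The next argument removes the need for that identity.

\begin{proof}[Proof of the bounds on $e^*$]
For a history $h$, put $X(h)=\sum_r\ell_{a_r}(o_r)$, and let $\pi(h)$ be the product of the action probabilities along $h$. Under hypothesis $i$, the history has probability $\pi(h)e^{-X_i(h)}$. Thus
\begin{equation}\label{err}
E_T=\sum_{|h|=T}\pi(h)\sum_jd(j\mid h)\sum_{i\ne j}e^{-X_i(h)} .
\end{equation}
The innermost sum is always at least $e^{-X(h)_{(2)}}$. It is at most $(m-1)e^{-X(h)_{(2)}}$ if $j$ minimizes $X_j(h)$, that is, for the maximum likelihood decision. We therefore track
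\[
Z_n=\sum_{|h|=n}\pi(h)e^{-f_\theta(X(h))},\qquad Z_0=N^{-1/\theta}.
\]
Let $B=\frac12\max_{k,a,o}(p^k\cdot\ell_a(o))^2$. For $p\in C$ we have $p\cdot\one=1$, so $\sum_oe^{-p\cdot\ell_a(o)}=e^{H_a(p)}$. Fact~\ref{soft}(ii) and (iii) then give, for every $z$ and $a$,
\begin{equation}\label{step}
\sum_oe^{-f_\theta(z+\ell_a(o))}=e^{-f_\theta(z)}\,e^{H_a(\nabla f_\theta(z))+\eta}
\end{equation}
for some $\eta=\eta(z,a)$ with $|\eta|\le B|\theta|$.

In (a), let $R=\max_C(-H)$ and $\theta=T^{-1/2}$. Every action has $H_a\ge-R$ on $C$. Put $z=X(h)$ in \eqref{step} and sum with weights $\pi(h)\pi(a\mid h)$ to get $Z_{n+1}\ge e^{-R-B\theta}Z_n$. Since $z_{(2)}\le f_\theta(z)$, \eqref{err} shows that every policy satisfies
\begin{equation}\label{conv}
E_T\ge Z_T\ge e^{-TR-(B+\log N)\sqrt T}.
\end{equation}

In (b), let $R=\min_C(-H)$ and $\theta=-T^{-1/2}$. After history $h$, play an action
\begin{equation}\label{policy}
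a(h)\in\arg\min_aH_a\bigl(\nabla f_\theta(X(h))\bigr),
\end{equation}
and at the end decide by maximum likelihood. The minimum in \eqref{policy} is a value of $H$ on $C$, so it is at most $-R$. Hence \eqref{step} gives $Z_{n+1}\le e^{-R+B|\theta|}Z_n$. Since now $z_{(2)}\ge f_\theta(z)$,
\begin{equation}\label{ach}
\frac{E_T}{m-1}\le Z_T\le e^{-TR+(B+\log N)\sqrt T}.
\end{equation}
Take logarithms in \eqref{conv} and \eqref{ach}, divide by $-T$, and let $T\to\infty$.
\end{proof}

\section{Bounds on the Solution of \eqref{pde} and on $e^*$}
The three theorems below carry the same numbers as their counterparts in \cite{MV}.

\subsection{Bounds using two polytopes}
Let
\[
P=\conv\{\one-\ee_i\}_{i},\qquad Q=\conv\{\one-\ee_i-\ee_j\}_{i\ne j}.
\]

\begin{theorem}[Mandal and Vijayan]\label{main}
For all $x\in\R^m$ and $t\ge0$,
\begin{align*}
V(x,t)&\le\inf_{v\in Q}\sup_{u\in P}\{x\cdot(u-v)-tH(u-v)\},\\
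V(x,t)&\ge\sup_{u\in P}\inf_{v\in Q}\{x\cdot(u-v)-tH(u-v)\}.
\end{align*}
Moreover, $\overline e\ge e^*\ge\underline e$, where
\begin{align*}
\overline e&=\inf_{v\in Q}\sup_{u\in P}\{-H(u-v)\},\\
\underline e&=\sup_{u\in P}\inf_{v\in Q}\{-H(u-v)\}.
\end{align*}
\end{theorem}
\begin{proof}
The maximum of $p\cdot z$ is $\one\cdot z-z_{(1)}$ over $P$, and $\one\cdot z-z_{(1)}-z_{(2)}$ over $Q$. The difference of these maxima is $z_{(2)}$. So for any $u\in P$ and $v\in Q$,
\[
\min_{p\in u-Q}p\cdot z\ \le\ z_{(2)}\ \le\ \max_{p\in P-v}p\cdot z .
\]
On both $u-Q$ and $P-v$ we have $p\cdot\one=(m-1)-(m-2)=1$. Apply Proposition~\ref{key}(a) to $P-v$ and Proposition~\ref{key}(b) to $u-Q$, and optimize over $v$ and $u$.
\end{proof}

This completes the proof of the main theorem. The family of bounds indexed by a convex function follows from it by a substitution. For a proper, convex, lower semicontinuous $F:\R^m\to\R\cup\{+\infty\}$, consider the infimal convolutions
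\[
F_P(z)=\min_{u\in P}F(z-u),\qquad F_Q(z)=\min_{q\in Q}F(z-q).
\]
The minima exist by compactness. With $\dom$ denoting the set where a function is finite, put
\begin{align*}
\overline e(F)&=\inf_{v\in\dom F_Q}\,\sup_{z\in\R^m}\{F_Q(v)-F_P(z)-H(z-v)\},\\
\underline e(F)&=\sup_{v\in\dom F_P}\,\inf_{z\in\R^m}\{F_Q(z)-F_P(v)-H(v-z)\}.
\end{align*}

\begin{theorem}\label{family}
For every such $F$,
\[
\overline e(F)\ \ge\ \overline e\ \ge\ e^*\ \ge\ \underline e\ \ge\ \underline e(F).
\]
\end{theorem}
\begin{proof}
Given $v\in\dom F_Q$, choose $q\in Q$ with $F_Q(v)=F(v-q)$. For each $u\in P$, the point $z=v-q+u$ has $F_P(z)\le F_Q(v)$. The supremum over $z$ is therefore at least $\sup_{u\in P}\{-H(u-q)\}\ge\overline e$.

Given $v\in\dom F_P$, choose $u\in P$ with $F_P(v)=F(v-u)$. For each $q\in Q$, the point $z=v-u+q$ has $F_Q(z)\le F_P(v)$. The infimum over $z$ is therefore at most $\inf_{q\in Q}\{-H(u-q)\}\le\underline e$.
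\end{proof}

The corollaries in \cite{MV} follow by specializing or optimizing $F$. Both outer inequalities are equalities when $F$ is $0$ at the origin and $+\infty$ elsewhere. Optimizing over $F$ thus returns exactly the bounds of Theorem~\ref{main}.

\begin{remark}
The lower bound in \cite[Theorem~2]{MV} is printed with $H(z-v)$. We have used $H(v-z)$, the sign that agrees with Theorem~\ref{main}. The printed inequality also holds. In the second half of the proof, write $u=\sum_i\alpha_i(\one-\ee_i)$ as a convex combination, and take $q=\sum_i\alpha_i(\one-\ee_i-\ee_{i+1})$, with indices modulo $m$. Then $z-v=q-u$ has no positive coordinate, so $H(z-v)\ge0$ by \eqref{var}. The printed lower bound is thus at most $0$, while $e^*\ge0$.
\end{remark}

\subsection{Bounds using averaged Hamiltonians}
For a probability vector $w$ on the actions, let $\tilde H_w=\sum_aw_aH_a$, with conjugate $\tilde H_w^*(\xi)=\sup_p\{p\cdot\xi-\tilde H_w(p)\}$. Given $x\in\R^m$ and $t>0$, put
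\[
J_w(y)=y_{(2)}+t\tilde H_w^*\Bigl(\frac{x-y}t\Bigr).
\]
These functions are lower semicontinuous. Since $\tilde H_w$ is Lipschitz, each is $+\infty$ outside a bounded set. So the minima below exist, with the value $+\infty$ allowed.

\begin{theorem}[Mandal and Vijayan]\label{relax}
\[
\min_{y\in\R^m}\sup_wJ_w(y)\ \ge\ V(x,t)\ \ge\ \sup_w\min_{y\in\R^m}J_w(y).
\]
For $(x,t)=(0,1)$, the same bounds hold for $e^*$.
\end{theorem}
\begin{proof}
Fix $y$, let $i\ne j$ index its two smallest coordinates, and let $C$ be the segment $[\ee_i,\ee_j]$. Proposition~\ref{key}(a) applies because $z_{(2)}\le\max(z_i,z_j)$ for all $z$. For $p\in C$ we have $p\cdot y\le y_{(2)}$. Choosing $a$ with $H_a(p)=H(p)$, we get
\[
p\cdot x-tH(p)\le y_{(2)}+tH_a^*\Bigl(\frac{x-y}t\Bigr)\le\sup_wJ_w(y).
\]
This proves both upper bounds.

Now fix $w$. For each pair $i\ne j$, let $p^{ij}$ maximize the concave function $G(p)=p\cdot x-t\tilde H_w(p)$ on $[\ee_i,\ee_j]$. We use the first-order optimality condition \cite[Theorem~27.4]{Roc}: if a point maximizes a finite concave function on a convex set, then it also maximizes $p\mapsto p\cdot y$ on that set for some supergradient $y$ at the point. Here $y=x-t\xi$ with $\xi\in\partial\tilde H_w(p^{ij})$, and $p^{ij}\cdot y=\max(y_i,y_j)\ge y_{(2)}$. Therefore
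\[
G(p^{ij})=p^{ij}\cdot y+t\tilde H_w^*(\xi)\ge J_w(y)\ge\min J_w .
\]
Let $C=\conv\{p^{ij}\}_{i\ne j}$. If $i,j$ index the two smallest coordinates of $z$, then $p^{ij}\cdot z\le z_{(2)}$, so Proposition~\ref{key}(b) applies. As $H\le\tilde H_w$ and $G$ is concave, every $p\in C$ satisfies
\[
p\cdot x-tH(p)\ge G(p)\ge\min_{i\ne j}G(p^{ij})\ge\min J_w .
\]
This proves both lower bounds.
\end{proof}

\section{Conclusion}
All three families of bounds in \cite{MV} come from comparing $z_{(2)}$ with a maximum or a minimum of finitely many linear forms. After smoothing by a softmax, one test function bounds $V$ and one recursion bounds $e^*$. No representation formula, comparison theorem or differential game is needed. The proof also gives the finite-budget estimates \eqref{conv} and \eqref{ach}, and shows that the deterministic rule \eqref{policy}, with $C=u-Q$ for an optimal $u$, has exponent at least $\underline e$.

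\end{document}
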